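# A sharp convergence threshold for weighted adaptive stepsizes in multiobjective steepest descent

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive stepsize for multiobjective steepest descent can test the curvature of every objective, or only that of the weighted sum which defines the current direction. Hoai and Yen proposed two rules of the second kind, NSDMO1 and NSDMO3. The first was the fastest in their experiments, but the convergence of both was left open. We study all rules of this kind whose secant curvature estimate is described by a continuous function $b$ of the cosine between the step and the change of the weighted gradient. We show that the convergence threshold for the acceptance parameter $\eta_0$ is $2\min b$. Below it, for convex objectives with Lipschitz gradients, one of them bounded below, the steepest descent directions tend to zero. The rate is $O(1/k)$ if all objectives are coercive. Above it, for any $m\ge2$ objectives, any $n\ge2$ variables and any values of the other parameters, there are $C^\infty$ strongly convex objectives with Lipschitz gradients on which the iterates approach a cycle of non-critical points from an open set of starting points. The threshold of NSDMO1 and NSDMO3 is zero. Hence no choice of parameters makes them convergent on all strongly convex bi-objective problems in the plane. We also prove their convergence on well-conditioned problems and on bi-objective ridge regression.

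**Keywords:** Convex multiobjective programming, steepest descent method, adaptive stepsize, Barzilai–Borwein quotient, periodic orbit

## 1. Introduction

We consider the unconstrained multiobjective optimization problem
$$\min_{x\in\mathbb R^n}F(x)=(f_1(x),\dots,f_m(x)),\tag{1.1}$$
where $\mathbb R^m$ is ordered by the cone $\mathbb R^m_+$. Write $\Delta_m$ for the unit simplex and $f_\lambda=\sum_i\lambda_if_i$ for $\lambda\in\Delta_m$. The steepest descent method of Fliege & Svaiter (2000) needs no weights fixed in advance. It computes them at each iteration:
$$\lambda^k\in\arg\min_{\lambda\in\Delta_m}\|\nabla f_\lambda(x^k)\|,\qquad d^k=-\nabla f_{\lambda^k}(x^k),\qquad x^{k+1}=x^k+t_kd^k.\tag{1.2}$$

The classical choice of $t_k$ is a backtracking search that decreases all objectives, and its complexity was analyzed by Fliege et al. (2019). Such searches are costly and may return short steps. Morovati et al. (2016) and Chen et al. (2023) therefore brought in the quotients of Barzilai & Borwein (1988), and Chen et al. (2022) proposed a line search on $f_{\lambda^k}$ alone. More recently, De Santis et al. (2026) studied an Adagrad-type method, and Jiang (2026) proved convergence for stepsizes that estimate a Lipschitz constant of every objective. The convex analyses of Jiang (2026) and Hu et al. (2026, Theorem 3) rest on the eventual decrease of all objectives.

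Building on the stepsize of Hoai et al. (2024), Hoai & Yen (2025) introduced four rules, NSDMO1 to NSDMO4. Each increases the stepsize slightly when a curvature test with parameter $\eta_0$ is passed, and reduces it otherwise. NSDMO2 and NSDMO4 test every objective and are proved to converge. NSDMO1 and NSDMO3 test only $f_{\lambda^k}$. For these two, the authors show that $f_{\lambda^k}(x^{k+1})<f_{\lambda^k}(x^k)$ eventually, and observe that this does not give convergence. Yet NSDMO1 is the best of the four in their experiments. This suggests the following question.

*Which curvature tests on the weighted sum alone make the steepest descent method converge?*

**Contributions:** We describe a test by a continuous function $b:[0,1]\to\mathbb R_+$. NSDMO1 corresponds to $b(c)=c^2$ and NSDMO3 to $b(c)=c$. Put $\eta^*(b)=2\min b$.

(i) If $\eta_0<\eta^*(b)$, then $d^k\to0$ on every convex problem with Lipschitz gradients and one objective bounded below. If all objectives are coercive, the last iterate satisfies $\|d^k\|=O(1/k)$ (Theorem 3.5). The proof does not use the decrease of any fixed objective.

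(ii) If $\eta_0>\eta^*(b)$, then for all $m,n\ge2$ and all values of the other parameters, the method fails on some smooth strongly convex problem. From an open set of starting points, every test is passed and the iterates approach a cycle of non-critical points (Theorem 4.5).

(iii) In particular, NSDMO1 and NSDMO3 can fail for every choice of their parameters, already for $m=n=2$. They converge under explicit bounds on the condition numbers (Section 5).

The equality case $\eta_0=\eta^*(b)$ is not treated. It does not occur for NSDMO1 and NSDMO3.

Cycles have been used to disprove convergence of the heavy-ball method by Lessard et al. (2016) and Goujaud et al. (2023). From the latter work we take the plan of interpolating data along a cycle and then smoothing. The difficulty here is that, for small $\eta_0$, the test of NSDMO3 allows the weighted gradient to change only slightly in one step, while two convex functions must carry the direction through a full turn. We show that gradient descent on one convex function can turn through any angle less than $\pi$ with an arbitrarily small loss in the norm of the gradient. A single step that increases this norm then recovers the loss and hands the iteration to the other objective. The turning effect is related to the spiralling gradient curves of convex functions found by Daniilidis et al. (2010).

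Section 2 collects preliminaries. Section 3 defines the stepsizes and proves convergence below the threshold, and Section 4 constructs the cycles above it. Section 5 applies the results to NSDMO1 and NSDMO3, and Section 6 concludes.

## 2. Preliminaries

The following assumption holds throughout.

**Assumption 1.** *Each $f_i$ is convex and differentiable, and $\nabla f_i$ is $L$-Lipschitz continuous.*

Let $-d(x)$ be the point of least norm in $\operatorname{conv}\{\nabla f_1(x),\dots,\nabla f_m(x)\}$, so that $d^k=d(x^k)$. Every point $p$ of this convex hull satisfies
$$\langle p,d(x)\rangle\le-\|d(x)\|^2,\qquad\text{equivalently}\qquad\|p\|^2\ge\|d(x)\|^2+\|p+d(x)\|^2.\tag{2.1}$$
The map $d$ is continuous, and it vanishes exactly at the Pareto critical points (Fliege & Svaiter, 2000, Lemma 1). Under Assumption 1 these are the weakly efficient points, and each of them minimizes some $f_\lambda$.

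**Definition 2.1.** The objective $f_i$ is *strictly active* at $x$ if $\langle\nabla f_j(x),\nabla f_i(x)\rangle>\|\nabla f_i(x)\|^2$ for all $j\ne i$.

This is an open condition on $x$. By the Cauchy–Schwarz inequality, it implies that the $i$-th unit vector is the only minimizer in (1.2).

**Lemma 2.2** (Nesterov, 2004, Theorems 2.1.5 and 2.1.12). *Let $f$ be convex with $L$-Lipschitz gradient, and let $y=\nabla f(x+s)-\nabla f(x)$. Then*
$$\|y\|^2\le L\langle s,y\rangle,\qquad f(x+s)\le f(x)+\langle\nabla f(x),s\rangle+\tfrac L2\|s\|^2.$$
*In particular, $\|\nabla f(x)\|^2\le2L(f(x)-\inf f)$. If $f$ is also $\mu$-strongly convex, then $\langle s,y\rangle\ge\mu\|s\|^2$ and $(\mu+L)\langle s,y\rangle\ge\mu L\|s\|^2+\|y\|^2$.*

## 3. Weighted adaptive stepsizes and their convergence below the threshold

For the iteration (1.2), put
$$s^k=x^{k+1}-x^k,\qquad y^k=\nabla f_{\lambda^k}(x^{k+1})-\nabla f_{\lambda^k}(x^k).$$
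By Lemma 2.2, either $y^k=0$ or $\langle s^k,y^k\rangle>0$.

**Definition 3.1.** A *profile* is a continuous function $b:[0,1]\to\mathbb R_+$ that is not identically zero. Set $A_b(s,0)=0$ and, for $\langle s,y\rangle>0$,
$$c(s,y)=\frac{\langle s,y\rangle}{\|s\|\|y\|},\qquad A_b(s,y)=b\big(c(s,y)\big)\frac{\|s\|^2\|y\|^2}{\langle s,y\rangle}.$$
The *threshold* of $b$ is $\eta^*(b)=2\min_{[0,1]}b$.

Any nonnegative estimate that is invariant under orthogonal maps, and positively homogeneous of degree one in $s$ and in $y$, has this form for some function $b$. Continuity on $[0,1]$ is our only further restriction. The main examples are as follows.

| $b(c)$ | $A_b(s,y)$ | Rule | $\eta^*(b)$ |
|---|---|---|---|
| $c^2$ | $\langle s,y\rangle$ | NSDMO1 | $0$ |
| $c$ | $\Vert s\Vert\,\Vert y\Vert$ | NSDMO3 | $0$ |
| $1$ | $\Vert s\Vert^2\Vert y\Vert^2/\langle s,y\rangle$ | short Barzilai–Borwein quotient | $2$ |

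**Algorithm 3.1** (the scheme of Hoai & Yen (2025) with profile $b$)

**Step 0.** Choose $x^0\in\mathbb R^n$, $t_0>0$, $0<\eta_1<\eta_0$, $\varepsilon\ge0$, and numbers $\varepsilon_k\ge0$ with $\sum_k\varepsilon_k<\infty$. Set $k=0$.

**Step 1.** Compute $\lambda^k$ and $d^k$ by (1.2). If $\|d^k\|\le\varepsilon$, stop.

**Step 2.** Set $x^{k+1}=x^k+t_kd^k$. If
$$t_kA_b(s^k,y^k)\le\eta_0\|s^k\|^2,\tag{3.1}$$
set $t_{k+1}=(1+\varepsilon_k)t_k$. Otherwise set $t_{k+1}=\eta_1\|s^k\|^2/A_b(s^k,y^k)$. Increase $k$ by one and return to Step 1.

We do not require $\eta_0<1$. In convergence statements we take $\varepsilon=0$ and assume $d^k\ne0$ for all $k$, since otherwise the algorithm stops at a weakly efficient point. The first lemma adapts Lemmas 3.6 and 3.7 of Hoai & Yen (2025).

**Lemma 3.2.** *There are $t_{\min}>0$, $t^*<\infty$ and $\hat k$ such that, for all $k\ge\hat k$, the test (3.1) is passed and $t_{\min}\le t_k\le t_{k+1}\le t^*$. Moreover, $t_k\to t^*$.*

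*Proof.* Let $B=\max b$. Lemma 2.2 gives $A_b(s^k,y^k)\le BL\|s^k\|^2$, so $t_k\ge t_{\min}:=\min\{t_0,\eta_1/(BL)\}$. A failed test gives $t_{k+1}<(\eta_1/\eta_0)t_k$. Since $\prod_k(1+\varepsilon_k)<\infty$, only finitely many tests fail, and afterwards $t_k$ increases to a finite limit. □

In the rest of this section we use the following hypothesis.

**Assumption 2.** *There is $c_0\in[0,1]$ such that $c(s^k,y^k)\ge c_0$ whenever $y^k\ne0$, and $\eta_0<2\min_{[c_0,1]}b$.*

If $\eta_0<\eta^*(b)$, this holds with $c_0=0$. Write
$$q=\frac{\eta_0}{2\min_{[c_0,1]}b}\in(0,1),\qquad a_k=\|d^k\|^2.$$
For one objective, it is classical that cocoercivity makes the gradient norm decrease. The next lemma shows that the update of the weights preserves this property, and that the decrease controls the change of direction.

**Lemma 3.3.** *Under Assumptions 1 and 2, for all $k\ge\hat k$,*
$$a_k-a_{k+1}\ge2(1-q)\langle d^k,y^k\rangle\qquad\text{and}\qquad a_k-a_{k+1}\ge(1-q)\|d^{k+1}-d^k\|^2.$$

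*Proof.* The test (3.1) gives $\|y^k\|^2\le2q\langle d^k,y^k\rangle$. The vector $p=y^k-d^k=\nabla f_{\lambda^k}(x^{k+1})$ lies in the convex hull of the gradients at $x^{k+1}$. By (2.1),
$$a_{k+1}+\|p+d^{k+1}\|^2\le\|p\|^2\le a_k-2(1-q)\langle d^k,y^k\rangle.$$
This proves the first inequality. Since $d^{k+1}-d^k=(p+d^{k+1})-y^k$, the Cauchy–Schwarz inequality gives
$$(1-q)\|d^{k+1}-d^k\|^2\le\frac{1-q}{q}\|y^k\|^2+\|p+d^{k+1}\|^2\le a_k-a_{k+1}.\qquad\square$$

**Lemma 3.4.** *Under Assumptions 1 and 2, let $\lambda\in\Delta_m$ be such that $f_\lambda$ is bounded below. For all $k\ge\hat k$ and $T\ge1$,*
$$a_{k+T}\le\frac{2\big(f_\lambda(x^k)-\inf f_\lambda\big)}{t_{\min}T}+C(a_k-a_{k+T}),\qquad C=\frac{2L(t^*)^2}{(1-q)t_{\min}}.\tag{3.2}$$

*Proof.* Let $u_j=f_\lambda(x^j)-\inf f_\lambda$. For $j\ge\hat k$, convexity, (2.1) at $x^{j+1}$ and Lemma 2.2 give
$$u_{j+1}-u_j\le t_j\langle\nabla f_\lambda(x^{j+1}),d^j\rangle\le-t_{\min}a_{j+1}+t^*\sqrt{2Lu_{j+1}}\,\|d^{j+1}-d^j\|.$$
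Put
$$U=\max_{k\le j\le k+T}u_j,\qquad V=t^*\sqrt{2L}\sum_{j=k}^{k+T-1}\|d^{j+1}-d^j\|.$$
Summation yields, for $k\le j\le k+T$,
$$u_j+t_{\min}\sum_{l=k+1}^{j}a_l\le u_k+\sqrt U\,V\le u_k+\tfrac12U+\tfrac12V^2.$$
Hence $U\le2u_k+V^2$. Taking $j=k+T$ and using the monotonicity of $a_l$, we get $t_{\min}Ta_{k+T}\le2u_k+V^2$. Finally, Lemma 3.3 and the Cauchy–Schwarz inequality give $V^2\le2L(t^*)^2T(a_k-a_{k+T})/(1-q)$. □

**Theorem 3.5.** *Suppose that Assumption 1 holds and that $\eta_0<\eta^*(b)$, or more generally that Assumption 2 holds. Then $\{\|d^k\|\}_{k\ge\hat k}$ is nonincreasing, and the following assertions hold.*

*(i) If some $f_i$ is bounded below, then $d^k\to0$ and every accumulation point of $\{x^k\}$ is weakly efficient.*

*(ii) If all $f_i$ are coercive, then $\{x^k\}$ is bounded, $\|d^k\|=O(1/k)$, and $\{F(x^k)\}$ converges. If they are also strictly convex, then $\{x^k\}$ converges to an efficient point.*

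*(iii) If all $f_i$ are strongly convex, then this convergence is R-linear.*

*Proof.* By Lemma 3.3, $\{a_k\}_{k\ge\hat k}$ decreases to a limit $a_\infty$.

(i) Apply (3.2) with $f_\lambda=f_i$ and let $T\to\infty$. This gives $a_\infty\le C(a_k-a_\infty)$. Letting $k\to\infty$ gives $a_\infty=0$. The continuity of $d$ proves the second claim.

(ii) Choose $R_0$ such that $f_i(x)\ge f_i(0)+1$ for all $i$ whenever $\|x\|=R_0$. By convexity, for $\|x\|\ge R_0$ and $\lambda\in\Delta_m$,
$$\langle\nabla f_\lambda(x),x\rangle\ge f_\lambda(x)-f_\lambda(0)\ge\|x\|/R_0.$$
Thus $\|\nabla f_\lambda(x)\|\ge1/R_0$ for such $x$. It follows that the minimizers of all $f_\lambda$ lie in one ball and, by (i), that $\{x^k\}$ is bounded. So there is $R>0$ with
$$f_{\lambda^k}(x^k)-\inf f_{\lambda^k}\le R\|d^k\|\qquad\text{for all }k.$$

Apply (3.2) with $\lambda=\lambda^k$ and $T=T(k):=\lceil4R/(t_{\min}\|d^k\|)\rceil$. We obtain
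$$\|d^{k+T(k)}\|\le\gamma\|d^k\|,\qquad\gamma=\Big(\frac{C+1/2}{C+1}\Big)^{1/2}<1.$$
For $k\ge\hat k$ we have $T(k)\le C'/\|d^k\|$, where $C'=4R/t_{\min}+\|d^{\hat k}\|$. Define $k_0=\hat k$ and $k_{r+1}=k_r+T(k_r)$. If $k_r\le k<k_{r+1}$, then
$$k-\hat k+1\le\sum_{j=0}^r\frac{C'}{\|d^{k_j}\|}\le\frac{C'}{(1-\gamma)\|d^{k_r}\|}\le\frac{C'}{(1-\gamma)\|d^k\|}.$$
Hence $\|d^k\|=O(1/k)$, and so $\sum_ka_k<\infty$.

By (2.1) and Lemma 2.2, $f_i(x^{k+1})\le f_i(x^k)+\frac L2(t^*)^2a_k$ for $k\ge\hat k$. As $f_i$ is bounded below, $\{f_i(x^k)\}$ converges. All accumulation points therefore have the same value of $F$, and each minimizes some $f_\lambda$. Under strict convexity this minimizer is unique. So there is only one accumulation point, and it is efficient.

(iii) Let $\mu>0$ be a common modulus of strong convexity. Then $\langle d^k,y^k\rangle\ge\mu t_ka_k$, and Lemma 3.3 gives $a_{k+1}\le(1-2(1-q)\mu t_{\min})a_k$ for $k\ge\hat k$. The steps $\|s^k\|\le t^*\|d^k\|$ thus decay geometrically. □

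## 4. Cycles of Algorithm 3.1 above the threshold for strongly convex problems

In this section $m\ge2$, $n\ge2$ and $\eta_0>\eta^*(b)$. We identify $\mathbb C$ with a coordinate plane of $\mathbb R^n$, and write $\mathrm i$ for the imaginary unit.

Suppose that $d^k\in\mathbb C$ and $\nabla f_{\lambda^k}(x^{k+1})=\zeta\,\nabla f_{\lambda^k}(x^k)$, where $\zeta\in\mathbb C$ and $\operatorname{Re}\zeta<1$. Then $y^k=(1-\zeta)d^k$, so
$$\frac{t_kA_b(s^k,y^k)}{\|s^k\|^2}=Q(\zeta):=b\Big(\frac{\operatorname{Re}(1-\zeta)}{|1-\zeta|}\Big)\frac{|1-\zeta|^2}{\operatorname{Re}(1-\zeta)}.\tag{4.1}$$
The test (3.1) becomes $Q(\zeta)\le\eta_0$.

We first describe half of the cycle. The vectors $e_l$ below will be the steps taken while $f_1$ is active, and $-w$ will be the gradient of $f_1$ after the last of them.

**Definition 4.1.** A *half-turn* consists of nonzero numbers $e_0,\dots,e_{N-1},w\in\mathbb C$, with $N\ge2$, such that:

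(H1) $0=\arg e_0<\dots<\arg e_{N-1}<\pi$ and $|e_0|\ge\dots\ge|e_{N-1}|$;

(H2) $\sum_{l=k}^{j}\langle e_k-e_l,e_l\rangle\ge0$ for all $0\le k\le j<N$;

(H3) $\langle w,e_l\rangle<|e_l|^2$ for all $l$, and $\langle w,e_0\rangle<-|e_0|^2$;

(H4) $Q(e_{l+1}/e_l)<\eta_0$ for $0\le l\le N-2$, and $Q(w/e_{N-1})<\eta_0$.

By (H1) and (H3), the quotients in (H4) have real part less than one.

**Lemma 4.2.** *If $\eta_0>\eta^*(b)$, then a half-turn exists.*

*Proof.* **Part 1: the last step.** By continuity there is $c\in(0,1)$ with $2b(c)<\eta_0$. Choose $r>2c$ with $b(c)r/c<\eta_0$, and put $\zeta=1-rc+\mathrm ir\sqrt{1-c^2}$. Then
$$\operatorname{Re}\zeta<1,\qquad\operatorname{Im}\zeta>0,\qquad|\zeta|^2=1-2rc+r^2>1,\qquad Q(\zeta)=b(c)r/c<\eta_0.$$
Let $\Theta=\pi-\arg\zeta\in(0,\pi)$, and fix $\beta>0$ so small that $|\zeta|\exp(-\beta\Theta)>1$.

**Part 2: the turn.** We take
$$e_l=\exp((\mathrm i-\beta)\theta_l),\qquad w=\zeta e_{N-1},$$
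with angles $0=\theta_0<\dots<\theta_{N-1}=\Theta$ to be chosen. Then (H1) holds.

The number $w$ is real and less than $-1$, which gives the second part of (H3). Since $\cos\theta_l\ge\cos\Theta$,
$$\langle w,e_l\rangle\le-|w||e_l|\cos\Theta=|e_l||e_{N-1}|\operatorname{Re}\zeta<|e_l|^2,$$
which gives the first part.

For $l\ge k$ we have
$$\langle e_k-e_l,e_l\rangle=|e_k|^2h(\theta_l-\theta_k),\qquad h(u)=\exp(-\beta u)\cos u-\exp(-2\beta u).$$
Here $h(0)=0$, $h'(0)=\beta>0$, and $h\ge-2$ on $[0,\infty)$. Moreover, as $u\downarrow0$,
$$\frac{|1-\exp((\mathrm i-\beta)u)|^2}{\operatorname{Re}\big(1-\exp((\mathrm i-\beta)u)\big)}\sim\frac{1+\beta^2}{\beta}\,u\to0.$$
So we can choose an integer $M$ such that, with $\delta=\Theta/M$, we have $h>0$ on $(0,3\delta]$ and $Q(\exp((\mathrm i-\beta)u))<\eta_0$ for $0<u\le\delta$. Let $h_0=\min_{[\delta,3\delta]}h>0$.

Put $N_M=1$, and choose positive integers $N_{M-1},\dots,N_0$ successively so that
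$$h_0N_p\ge2(N_{p+1}+\dots+N_M).\tag{4.2}$$
For $p=0,\dots,M$, let group $p$ consist of the angles $(p+j/N_p)\delta$ with $0\le j<N_p$. The $\theta_l$ are all these angles in increasing order. Consecutive angles differ by at most $\delta$, so (H4) holds.

It remains to check (H2). Let $\theta_k$ belong to group $p$. If $\theta_j$ belongs to a group of index at most $p+2$, every term of the sum is nonnegative. Otherwise, the sum contains all $N_{p+2}$ terms of group $p+2$, and each is at least $|e_k|^2h_0$. The earlier terms are nonnegative, and each later term is at least $-2|e_k|^2$. By (4.2), the sum is nonnegative. □

Fix a half-turn and read all indices modulo $2N$. Define
$$e_{l+N}=-e_l,\qquad z_0=-\tfrac12\sum_{l=0}^{N-1}e_l,\qquad z_{l+1}=z_l+e_l.$$
Then $z_{l+N}=-z_l$. By (H1), the edges $e_l$ make one full turn, with all exterior angles in $(0,\pi)$. Hence the $z_l$ are the vertices of a convex polygon, and there are unit vectors $\nu_l\in\mathbb C$ with
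$$\langle\nu_l,z_j-z_l\rangle<0\qquad(j\ne l).\tag{4.3}$$
Let $D$ be the diameter of the polygon. Put $J=N+1$ and $\nu=\nu_J$. We now prescribe values and gradients at the vertices.

**Lemma 4.3.** *There are $v_l\in\mathbb R$ and $g_l\in\mathbb C$, for $0\le l<2N$, such that:*

*(a) $g_l=-e_l$ for $l<N$, $g_N=-w$, and $\langle g_l,e_l\rangle<-|e_l|^2$ for $N\le l<2N$;*

*(b) $v_j>v_k+\langle g_k,z_j-z_k\rangle$ for all $j\ne k$;*

*(c) $g_J=\Lambda\nu$ with $\Lambda\ge2$, and $\langle g_k,\nu\rangle<\Lambda$ for all $k\ne J$.*

*Proof.* Define $g_0,\dots,g_N$ as in (a). The inequality in (a) for $l=N$ is the second part of (H3). For $0\le l<k\le N$, conditions (H1) and (H3) give $\langle g_k,e_l\rangle>-|e_l|^2$. Choose $\gamma>0$ so small that $\langle g_k,e_l\rangle>-(1-\gamma)|e_l|^2$ for all these pairs, and set
$$v_j=-(1-\gamma)\sum_{l<j}|e_l|^2\qquad(0\le j\le N).$$
For $j<k\le N$,
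$$v_j-v_k-\langle g_k,z_j-z_k\rangle=\sum_{l=j}^{k-1}\big((1-\gamma)|e_l|^2+\langle g_k,e_l\rangle\big)>0.$$
For $k<j\le N$, condition (H2) gives
$$v_j-v_k-\langle g_k,z_j-z_k\rangle=\sum_{l=k}^{j-1}\big(\langle e_k-e_l,e_l\rangle+\gamma|e_l|^2\big)>0.$$

For $N<j<2N$, take $v_j$ so large that (b) holds for all $k\le N$. Finally, for $N<k<2N$, put $g_k=\Lambda\nu_k$. By (4.3), the remaining inequalities of (a) and (b) hold when $\Lambda$ is large. So does (c), because the unit vectors $\nu_k$ are distinct. □

The stepsizes of Algorithm 3.1 may approach their limit arbitrarily slowly. The objectives must therefore also provide an approach path of arbitrary length, which is the purpose of part (b) below.

**Lemma 4.4.** *There are $C^\infty$ strongly convex functions $f_1,\dots,f_m$ on $\mathbb R^n$, with Lipschitz gradients, that have the following properties.*

*(a) Let $i=1$ if $0\le l<N$, and $i=2$ if $N\le l<2N$. For $x$ near $z_l$, the objective $f_i$ is strictly active and $\nabla f_i(x)=x-z_{l+1}$. Moreover, $\nabla f_i(z_{l+1})=\zeta_l\nabla f_i(z_l)$ with $\operatorname{Re}\zeta_l<1$ and $Q(\zeta_l)<\eta_0$.*

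*(b) For $u\ge0$ we have $\nabla f_1(z_J+u\nu)=\sigma(u)\nu$. Here $\sigma$ is continuous, $\sigma(0)\ge2$, and*
$$0<\sigma(u)-\sigma(u')\le\alpha(1+u-u')\qquad(u>u'\ge0)$$
*for some $\alpha\in(0,1)$ with $2\alpha b(1)<\eta_0$. If $u\ge1$, then $f_1$ is strictly active at $z_J+u\nu$.*

*Proof.* **Part 1: interpolation.** Let $\alpha\in(0,1)$ satisfy $2\alpha b(1)<\eta_0$. Take a smooth function $\psi$ on $[0,\infty)$ with $\psi(0)=\psi'(0)=0$ and $\alpha\le\psi''\le1$, such that $\psi''=1$ near $0$ and $\psi''=\alpha$ on $[\alpha,\infty)$. Then $\psi'(u)\le\alpha(1+u)$. The function $\psi(\|x\|)$ is smooth, equals $\frac12\|x\|^2$ near $0$, and has Hessian between $\alpha I$ and $I$. Put
$$\varphi_l(x)=v_l+\langle g_l,x-z_l\rangle+\psi(\|x-z_l\|).$$

Let $\Delta_0>0$ be the smallest gap in Lemma 4.3(b), and let $\Delta_1=\min_{k\ne J}(\Lambda-\langle g_k,\nu\rangle)>0$. Then
$$\varphi_l(z_l)-\varphi_k(z_l)\ge\Delta_0-\alpha D(1+D)\qquad(k\ne l),$$
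$$(\varphi_J-\varphi_k)(z_J+u\nu)\ge\Delta_0+\Delta_1u-\alpha D(1+D+u)\qquad(k\ne J,\ u\ge0).$$
Fix $\alpha$ so small that both right-hand sides are at least $\Delta_0/2$.

Let $\mathcal M:\mathbb R^{2N}\to\mathbb R$ be the convolution of $\xi\mapsto\max_l\xi_l$ with a smooth even probability density supported in $[-\Delta_0/8,\Delta_0/8]^{2N}$. This regularized maximum is smooth and convex. Its gradient lies in the unit simplex, and its Hessian is bounded and annihilates $(1,\dots,1)$. It equals $\xi_l$ whenever $\xi_l\ge\xi_k+\Delta_0/4$ for all $k\ne l$.

Set $f=\mathcal M(\varphi_0,\dots,\varphi_{2N-1})$. Then $f=\varphi_l$ near $z_l$, and $f=\varphi_J$ near the ray $\{z_J+u\nu:u\ge0\}$. Furthermore,
$$\nabla^2f=\sum_l\partial_l\mathcal M\,\nabla^2\varphi_l+\sum_{k,l}\partial^2_{kl}\mathcal M\,(\nabla\varphi_k-\nabla\varphi_0)(\nabla\varphi_l-\nabla\varphi_0)^T.$$
The first sum lies between $\alpha I$ and $I$. The second is positive semidefinite, and it is bounded because $\|\nabla\varphi_l-\nabla\varphi_0\|\le|g_l-g_0|+D$. Thus $f$ is strongly convex with Lipschitz gradient.

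**Part 2: the objectives.** Take a smooth convex function $\chi$ with bounded second derivative such that $\chi=0$ on $(-\infty,\frac12]$ and $\chi'(u)\ge u$ for $u\ge1$. For a constant $\Gamma>0$, define
$$f_1(x)=f(x),\qquad f_2(x)=f(-x)+\Gamma\chi(\langle\nu,x-z_J\rangle),\qquad f_i=f_1+f_2\quad(i\ge3).$$
If $f_1$ or $f_2$ is strictly active for the pair $(f_1,f_2)$, then it is strictly active for all $m$ objectives. By (4.3), the term with $\chi$ vanishes near every vertex.

Let $0\le l<N$. Near $z_l$ we have $\nabla f_1(x)=-e_l+x-z_l=x-z_{l+1}$. Also $\nabla f_2(z_l)=-g_{l+N}$, so Lemma 4.3(a) gives
$$\langle\nabla f_2(z_l),\nabla f_1(z_l)\rangle=-\langle g_{l+N},e_{l+N}\rangle>|e_l|^2=\|\nabla f_1(z_l)\|^2.$$
The quotient $\zeta_l=g_{l+1}/g_l$ is one of those in (H4). This proves (a) for $l<N$. The symmetry $x\mapsto-x$ gives the other half.

On the ray, $\nabla f_1(z_J+u\nu)=\sigma(u)\nu$ with $\sigma=\Lambda+\psi'$, and this function has the stated properties. Since $\nabla f$ is Lipschitz, there is $C_0$, independent of $\Gamma$, such that
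$$\langle\nabla f_2(z_J+u\nu),\nu\rangle\ge\Gamma u-C_0(1+u)\qquad(u\ge1).$$
For large $\Gamma$ this exceeds $\sigma(u)$ for all $u\ge1$, which proves (b). □

**Theorem 4.5.** *Let $m,n\ge2$, let $b$ be a profile, and let $\eta_0>\eta^*(b)$. Fix any admissible $t_0$, $\eta_1$, $\varepsilon$ and $\{\varepsilon_k\}$. There are $C^\infty$ strongly convex objectives $f_1,\dots,f_m$ on $\mathbb R^n$ with Lipschitz gradients, and a nonempty open set $\mathcal U\subset\mathbb R^n$, such that for every $x^0\in\mathcal U$:*

*(i) the test (3.1) is passed at every iteration;*

*(ii) $\inf_k\|d^k\|>\varepsilon$, so Algorithm 3.1 never stops;*

*(iii) the iterates approach, in cyclic order, the vertices of a convex polygon, and none of these vertices is Pareto critical.*

*Proof.* Take the objectives of Lemma 4.4, and put $\tau_k=\prod_{j\ge k}(1+\varepsilon_j)^{-1}$. Then $\tau_{k+1}=(1+\varepsilon_k)\tau_k$ and $\tau_k\uparrow1$. We first run the algorithm with initial stepsize $\tau_0$ and zero tolerance. As long as the tests are passed, the stepsizes are the $\tau_k$.

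**Part 1: the cycle attracts.** By Lemma 4.4(a), a step of size $t$ from a point $x$ near $z_l$ leads to
$$x^+=x+t(z_{l+1}-x)=z_{l+1}+(1-t)(x-z_{l+1}).\tag{4.4}$$
For $x=z_l$ and $t=1$, this step passes the test strictly, by (4.1). Strong convexity gives $\langle s,y\rangle>0$, so $A_b$ is continuous at the corresponding pair $(s,y)$.

Hence there are $0<\rho<\frac12\min_l|e_l|$ and $0<\vartheta\le\frac12$ such that, whenever $\|x-z_l\|<\rho$ and $1-\vartheta\le t\le1$, formula (4.4) holds and the test is passed. Decrease $\vartheta$ so that $\vartheta(D+\rho)<\rho$. Then
$$\|x^+-z_{l+1}\|\le(1-t)(D+\rho)<\rho.$$

Choose $K\ge1$ with $\tau_{K-1}\ge1-\vartheta$. Suppose that the first $K$ tests are passed and that $\|x^K-z_J\|<\rho$. By induction, all later tests are passed, $\|d^k\|>\rho$ for $k\ge K$, and
$$\|x^{K+j}-z_{J+j}\|\le(1-\tau_{K+j-1})(D+\rho)\to0\qquad(j\to\infty).$$
No vertex is Pareto critical, since $d(z_l)=e_l\ne0$.

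**Part 2: reaching the cycle.** Put $u_K=0$. For $k=K-1,\dots,0$, choose $u_k>u_{k+1}$ such that
$$u_k-\tau_k\sigma(u_k)=u_{k+1}.$$
This is possible by the intermediate value theorem, because $0<\sigma(u)\le\sigma(0)+\alpha(1+u)$ and $\alpha<1$. For all $k<K$ we have $u_k\ge u_{K-1}\ge\tau_{K-1}\sigma(0)\ge1$.

By Lemma 4.4(b), $f_1$ is strictly active at $z_J+u_k\nu$, and a step of size $\tau_k$ leads to $z_J+u_{k+1}\nu$. For this step, $\zeta=\sigma(u_{k+1})/\sigma(u_k)<1$ is real, and
$$Q(\zeta)=b(1)\frac{\sigma(u_k)-\sigma(u_{k+1})}{\sigma(u_k)}\le b(1)\frac{\alpha(1+\tau_k\sigma(u_k))}{\sigma(u_k)}\le2\alpha b(1)<\eta_0.$$
So the run from $x^0=z_J+u_0\nu$ passes its first $K$ tests strictly, has $\|d^k\|\ge2$ for $k<K$, and reaches $x^K=z_J$.

Only finitely many strict inequalities are involved. By continuity, every starting point in a neighborhood of this $x^0$ satisfies the hypothesis of Part 1 and has $\|d^k\|\ge1$ for $k<K$.

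**Part 3: scaling.** Let $P=t_0/\tau_0$ and $R>0$, and replace each $f_i(x)$ by $(R^2/P)f_i(x/R)$. With stepsizes $P\tau_k$, the iterates are multiplied by $R$ and the directions by $R/P$. The quotients $t_kA_b(s^k,y^k)/\|s^k\|^2$ do not change. The initial stepsize is now $t_0$, and (ii) holds when $R$ is large. □

**Remark 4.6.** Theorems 3.5 and 4.5 show that, for $m,n\ge2$, a profile admits a value of $\eta_0$ that works on all strongly convex problems with Lipschitz gradients if and only if $\min b>0$. Equivalently, $A_b$ must dominate a positive multiple of $\|s\|^2\|y\|^2/\langle s,y\rangle$, the estimate behind the short Barzilai–Borwein quotient.

## 5. Consequences for NSDMO1 and NSDMO3

The profiles $c^2$ and $c$ have threshold zero. Since $c^2\le c$, a run that passes every test of NSDMO3 is also a run of NSDMO1. Theorem 4.5 therefore gives the following result.

**Corollary 5.1.** *For every choice of the parameters, there are two $C^\infty$ strongly convex functions on $\mathbb R^2$ with Lipschitz gradients, and a nonempty open set of starting points, from which NSDMO1 and NSDMO3 generate the same sequence and this sequence has no Pareto critical accumulation point.*

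These problems satisfy all the assumptions under which Hoai & Yen (2025) prove convergence of NSDMO2 and NSDMO4. The half-turn of Lemma 4.2 can be very long, but NSDMO1 also has short cycles.

**Example 5.2.** For $b(c)=c^2$ we have $Q(\zeta)=\operatorname{Re}(1-\zeta)$. Take
$$e_0=2,\qquad e_1=1+\mathrm i,\qquad w=-3+4\mathrm i.$$
Then $\langle e_0-e_1,e_1\rangle=0$, $\langle w,e_0\rangle=-6$ and $\langle w,e_1\rangle=1$. The quotients $e_1/e_0=(1+\mathrm i)/2$ and $w/e_1=(1+7\mathrm i)/2$ both give $Q=\frac12$. This is a half-turn for every $\eta_0>\frac12$. So NSDMO1 has an attracting cycle of period four on a suitable problem for the value $\eta_0=0.99$ used by Hoai & Yen (2025).

The next two results show that failure needs poorly conditioned objectives.

**Corollary 5.3.** *Suppose that each $f_i$ is $\mu_i$-strongly convex with $L_i$-Lipschitz gradient, and that $L_i/\mu_i\le\kappa$ for all $i$. Then the iterates converge R-linearly to an efficient point*

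*(i) for NSDMO1, if $\eta_0<8\kappa/(1+\kappa)^2$;*

*(ii) for NSDMO3, if $\eta_0<4\sqrt\kappa/(1+\kappa)$.*

*Proof.* The function $f_\lambda$ is $\mu$-strongly convex with $\kappa\mu$-Lipschitz gradient, where $\mu=\sum_i\lambda_i\mu_i$. By Lemma 2.2,
$$(1+\kappa)\mu\langle s^k,y^k\rangle\ge\kappa\mu^2\|s^k\|^2+\|y^k\|^2\ge2\sqrt\kappa\,\mu\|s^k\|\|y^k\|$$
for $\lambda=\lambda^k$. So Assumption 2 holds with $c_0=2\sqrt\kappa/(1+\kappa)$, and Theorem 3.5 applies. □

For two objectives, it is enough that one of them is well conditioned.

**Proposition 5.4.** *Let $m=2$ and $\eta_0<1$, and let Assumption 1 hold. Suppose that $f_1$ is bounded below, and that $f_2$ is $\mu_2$-strongly convex with $L_2$-Lipschitz gradient, where $L_2/\mu_2<2/\eta_0$. Then $\sum_k\|d^k\|^2<\infty$ for NSDMO1 and NSDMO3.*

*Proof.* If $t^*L_2<2$, then (2.1) and Lemma 2.2 give, for $k\ge\hat k$,
$$f_2(x^{k+1})\le f_2(x^k)-t_{\min}(1-t^*L_2/2)\|d^k\|^2.$$

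Otherwise $t^*\mu_2>\eta_0$, so $t_k\mu_2>\eta_0$ for all large $k$. Put $y_i^k=\nabla f_i(x^{k+1})-\nabla f_i(x^k)$. Then $t_k\langle s^k,y_2^k\rangle>\eta_0\|s^k\|^2$, while either test gives $t_k\langle s^k,y^k\rangle\le\eta_0\|s^k\|^2$. Since $y^k$ is a convex combination of $y_1^k$ and $y_2^k$, we get $t_k\langle s^k,y_1^k\rangle\le\eta_0\|s^k\|^2$. By convexity and (2.1),
$$f_1(x^{k+1})-f_1(x^k)\le\langle\nabla f_1(x^k)+y_1^k,s^k\rangle\le-(1-\eta_0)t_{\min}\|d^k\|^2.$$

In both cases, summation proves the claim. □

Proposition 5.4 applies, for every $\eta_0<1$, to bi-objective ridge regression, where $f_1$ is a least-squares loss and $f_2(x)=\|x\|^2$. This is the model used in the real-data experiments of Hoai & Yen (2025).

## 6. Conclusions

For stepsizes that test only the current weighted sum through a continuous profile $b$, the convergence threshold on convex problems with $m,n\ge2$ is $2\min b$. Below it, the method drives the steepest descent direction to zero whenever the gradients are Lipschitz and one objective is bounded below. Above it, two smooth strongly convex functions in the plane can produce an attracting cycle. NSDMO1 and NSDMO3 lie above the threshold for all parameters, and replacing their curvature estimate by $\|s\|^2\|y\|^2/\langle s,y\rangle$ restores convergence for every $\eta_0<2$.

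Three questions remain open: the equality case $\eta_0=\eta^*(b)$, the exact threshold under a given bound on the condition numbers, and the convergence of the whole sequence of iterates without strict convexity.
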